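# The Budget Needed for Efficient Adaptive Maximization of Pointwise Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an efficient algorithm must spend to compete with the best worst-case adaptive policy of cost $K$ when the utility is pointwise submodular. We answer this question for every monotone subadditive cost function, up to logarithmic factors in the number $n$ of items. The answer is the *rounding cost* $\sigma$: the largest expected cost of a set whose items are sampled independently, with the marginals of some distribution over sets of cost at most $K$. One deterministic algorithm obtains any fixed fraction below one of the optimal utility with budget $O(\sigma\log n)$. Conversely, for each cost function, every near-optimal deterministic algorithm that makes polynomially many utility queries needs budget $\Omega(\sigma/\log n)$. For modular costs we prove a sharper result. With budget $(1+\varepsilon)K$, the best efficiently achievable factor is $\sqrt\varepsilon+O(\varepsilon)$, and with budget $K$ no constant factor is achievable. As an application, we determine the extra budget needed for connected sensor placement, up to logarithmic factors.

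## 1 Introduction

Suppose that sensors are deployed one at a time, and that we learn how well each one works only after paying for it. We want to guarantee good coverage whatever these outcomes are. The price of a deployment may be a sum of individual prices, but it may also be the length of a network that connects the sensors.

Cuong and Xu [1] studied this worst-case problem for pointwise submodular utilities. They proved that the better of two greedy policies is near-optimal, that is, within a constant factor of the optimum. Deciding which of the two is better appears to require a search over all outcomes. Their practical policy therefore runs both, and competes with an optimum that has half its budget. For non-modular costs, their results need a condition linking utility and cost, called cost-sensitive submodularity. Network costs can violate this condition even for additive utilities, since a remote sensor becomes cheap once its neighbor is connected. Two questions remain. Is extra budget necessary? And which cost functions admit efficient near-optimal policies for *all* pointwise submodular utilities?

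For modular costs, we prove that extra budget is necessary: without it, no efficient deterministic algorithm has a constant factor. Any fixed extra fraction $\varepsilon$ is enough, and the best factor is asymptotic to $\sqrt\varepsilon$. We also settle the question left open in [1] about the cost-average greedy policy.

Our main result concerns general costs. We show that the necessary budget is within a factor $O(\log n)$, in each direction, of a quantity $\sigma$ that involves neither utilities nor adaptivity (Theorems 3 and 4). The lower bound holds for each cost function separately. Hence one policy uses nearly the least possible budget for all cost functions at once. The upper bound rounds a logarithmic number of fractional solutions. The lower bound shows that such rounding cannot be avoided, by turning any efficient algorithm into a procedure that covers an independent sample cheaply.

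## 2 Worst-case Adaptive Optimization with Extra Budget

We use the model of [1]. There is a set $\mathcal X$ of $n\ge2$ items and a finite set $\mathcal Y$ of states. Every map $h:\mathcal X\to\mathcal Y$ is a possible *realization*. A *policy* selects items one at a time and sees $h(x)$ after selecting $x$. Its observations form a *partial realization* $\mathcal D$, with domain $X_{\mathcal D}$.

A *utility* assigns a value $f(\mathcal D)\ge0$ to each partial realization, with $f(\emptyset)=0$. We write $f(S,h)$ for its value on the restriction of $h$ to $S$. Unless stated otherwise, $S\mapsto f(S,h)$ is monotone and submodular for every $h$. These are the minimal dependency, pointwise monotonicity and pointwise submodularity assumptions of [1].

The *cost* $c$ is a monotone set function with $c(A\cup A')\le c(A)+c(A')$ that vanishes exactly on $\emptyset$. A set is *feasible* if its cost is at most $K$. We assume that single items are feasible, since other items are of no use to a policy of cost $K$. Let $\mathrm{OPT}$ be the largest utility that a policy can guarantee under all realizations while always selecting a feasible set.

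An *algorithm* is a deterministic procedure that knows $\mathcal X,\mathcal Y,c,K$ and executes a policy. At any time it may query $f$ on any partial realization, including hypothetical ones. It *achieves factor $\alpha\in(0,1]$ with budget $B$* if, for every $f$ and $h$, it selects a set of cost at most $B$ and utility at least $\alpha\,\mathrm{OPT}$. Query bounds refer to a single run.

The worst-case gain of an item $x\notin X_{\mathcal D}$ is
$$\delta(x\mid\mathcal D)=\min_{y\in\mathcal Y} f(\mathcal D\cup\{(x,y)\})-f(\mathcal D).$$
We set $\delta(x\mid\mathcal D)=0$ for $x\in X_{\mathcal D}$, and selecting such an item again does nothing. By submodularity, $\delta(x\mid\mathcal D)$ never increases as $\mathcal D$ grows. For a vector $w$ we write $w(S)=\sum_{x\in S}w_x$, and $\log$ has base 2. All proofs are in the supplementary material.

## 3 Modular Cost Setting

### 3.1 Extra Budget Is Necessary

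In a *coverage utility*, each item in each state covers an explicitly listed set of points, and $f$ counts the points covered.

**Theorem 1.** *Fix $\varepsilon\ge0$ and $\alpha>\sqrt\varepsilon+\varepsilon$. For modular costs, factor $\alpha$ with budget $(1+\varepsilon)K$ cannot be achieved*

*(a) with a number of queries polynomial in $n$ and $|\mathcal Y|$, or*

*(b) in polynomial time for coverage utilities, unless $\mathrm P=\mathrm{NP}$.*

Taking $\varepsilon=0$ shows that the near-optimal policy of [1, Theorem 2] has no efficient implementation. The theorem concerns guarantees that hold on every run. Tossing a coin between the two policies of [1] does give a constant factor in expectation.

### 3.2 A Matching Policy

Let $\Delta c(x\mid S)=c(S\cup\{x\})-c(S)$. The *greedy item* at $\mathcal D$ is an unselected item that maximizes $\delta(x\mid\mathcal D)/\Delta c(x\mid X_{\mathcal D})$. The policy in Figure 1 uses the extra budget to try out greedy selection before committing to it.

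> 1. Let $x^\circ$ maximize $\delta(x\mid\emptyset)$, and let $v=\delta(x^\circ\mid\emptyset)$.
> 2. While the greedy item keeps the total cost at most $\varepsilon K$, select it.
> 3. Let $x$ be the current greedy item. If $f(\mathcal D)+\delta(x\mid\mathcal D)<\sqrt\varepsilon\,v$, select $x^\circ$ and stop.
> 4. While the greedy item keeps the total cost at most $(1+\varepsilon)K$, select it.

Figure 1: The switching policy. It also stops if no item remains.

Our analysis also covers the *cost-sensitive setting* of [1]. There $c$ is strictly monotone, and submodularity is replaced by the following condition: for all $h$ and $x$, the ratio $(f(S\cup\{x\},h)-f(S,h))/\Delta c(x\mid S)$ does not increase as $S\not\ni x$ grows. Modular costs are a special case.

**Theorem 2.** *In the cost-sensitive setting, for $0<\varepsilon\le1$, the switching policy achieves factor $\sqrt\varepsilon/(1+2\sqrt\varepsilon)$ with budget $(1+\varepsilon)K$.*

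By Theorems 1 and 2, the optimal factor is $\sqrt\varepsilon+O(\varepsilon)$.

### 3.3 The Cost-average Greedy Policy

The policy $\pi_1$ of [1] repeatedly considers the remaining item with the best ratio, selects it if it is affordable, and discards it otherwise. Cuong and Xu asked whether $\pi_1$ is near-optimal against an optimum with half its budget. The answer is yes.

**Proposition 1.** *In the cost-sensitive setting, $\pi_1$ with budget $2K$ achieves factor $1-1/e$, even if some items cost more than $K$.*

## 4 Non-Modular Cost Setting

We now allow any cost as in Section 2, with no condition linking it to the utility.

**The Rounding Cost:** Let $P$ be the convex hull of the indicator vectors of feasible sets. For $z\in[0,1]^{\mathcal X}$, let $R(z)$ contain each item $x$ independently with probability $z_x$, and put $C(z)=\mathbb E\,c(R(z))$.

**Definition 1** (Rounding Cost). *The rounding cost of $(c,K)$ is $\sigma=\max_{z\in P}C(z)$.*

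We always have $\sigma\ge c(\{x\})$ for all $x$, and $\sigma\le K$ when $c$ is modular. The rounding cost is large when feasible sets are cheap only because their items share costs with each other.

**The Policy:** Figure 2 describes one *epoch*. Each item has a capacity that limits its share of a fractional solution. Capacities start small, so the policy does not rely on a few items whose gains may suddenly vanish. An item's capacity doubles whenever it is filled.

The policy calls a subroutine that, given nonnegative weights, finds a feasible set with at least $1/\lambda$ of the maximum weight. This makes no utility queries, so we may take $\lambda=1$ when only queries are counted.

> **Epoch.** Set $u_x=1/n$ for all $x$, and $\ell=\lfloor\log n\rfloor+1$. Perform $2\ell$ rounds, each as follows.
> 1. Set $w_x=\delta(x\mid\mathcal D)$ for all $x$. If $w=0$, stop the policy.
> 2. Set $z=0$. Repeat $n$ times: find a feasible $S\subseteq\{x:z_x<u_x\}$ that maximizes $w(S)$ within factor $\lambda$, and add $\mathbf 1_S/n$ to $z$.
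> 3. Run Sweep$(z)$.
> 4. Double $u_x$ for every $x$ with $z_x=u_x$.
>
> **Sweep$(z)$.** Let $g=\max_x\delta(x\mid\mathcal D)$ and select a maximizer. Set $p=z$ and $M=1$. Then, for each $x$ with $z_x>0$ in turn:
> 1. Let $a_x=\delta(x\mid\mathcal D)/g$, using the current $\mathcal D$.
> 2. Set $p_x=b_x$ and multiply $M$ by $\exp(a_x(z_x/2-b_x))$, where $b_x\in\{0,1\}$ is chosen to minimize the new value of $C(p)/C(z)+M$.
> 3. If $b_x=1$, select $x$.

Figure 2: The rounding policy.

**Theorem 3.** *For every $c$, $K$ and $\mathcal Y$, one epoch achieves factor $1/(6\lambda+1)$ with budget $6(1+\log n)\sigma$. For $0<\eta<1$, running $\lceil7\lambda\ln(1/\eta)\rceil$ epochs achieves factor $1-\eta$, with that budget per epoch. The policy makes at most $n^2|\mathcal Y|$ utility queries in total.*

Given oracles for the subroutine and for $C$, each epoch runs in deterministic polynomial time. An oracle for $c$ can replace the one for $C$, at the price of a slightly larger constant and an exponentially small failure probability (Section D.3).

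**The Lower Bound:** No choice of cost function allows an efficient algorithm to do much better.

**Theorem 4.** *Fix any $c$ and $K$, an integer $d\ge1$, and $|\mathcal Y|=n^2$. If an algorithm makes at most $n^d$ queries and achieves factor $\alpha$ with budget $B$, then*
$$B\ \ge\ \frac{\alpha\,\sigma}{6(d+1)\log n}.$$

The algorithm may be tailored to $c$ and may use unlimited computation. The exponent $d$ may grow with $n$. Combining the two theorems gives our characterization.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and an integer $d\ge4$, and let $|\mathcal Y|=n^2$. For every $c$ and $K$, the least budget $B^*$ with which an algorithm making at most $n^d$ queries achieves factor $\alpha$ satisfies*
$$\Omega(\sigma/\log n)\ \le\ B^*\ \le\ O(\sigma\log n).$$

Thus a family of costs admits query-efficient near-optimal algorithms with budget $K\cdot\mathrm{polylog}(n)$ if and only if $\sigma\le K\cdot\mathrm{polylog}(n)$.

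The logarithm in Theorem 4 is nearly necessary. Split $\mathcal X$ into $\sqrt n$ equal parts, let $c(S)$ be the largest number of items of $S$ in one part, and let $K=1$. The standard maximum-load estimate gives $\sigma=\Omega(\log n/\log\log n)$. Yet the feasible sets form a matroid, so greedy selection achieves factor $1/2$ with budget $K$ [4].

## 5 Applications

**Several Budgets:** Suppose that each selection consumes $r$ resources, so that $c=\max_{i\le r}c_i$ with each $c_i$ modular and nonnegative. Then $\sigma\le(2+\ln r)K$ (Section F). Any fixed factor below one is therefore achievable with budget $O(K\log(2r)\log n)$.

**Connected Sensor Placement:** Place the items and a base station in a metric space. The *connection cost* of $S$ is the length of a shortest tree containing $S$ and the base station, where the tree may pass through other points. This is the rooted, monotone form of the motivating cost in [1]. It is within a factor of two of the minimum spanning tree on $S$ and the base station.

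**Theorem 5.** *For connection costs on $n$ items, the largest possible value of $\sigma/K$ is $\Theta(\sqrt n)$ in general metrics and $\Theta(n^{1/3})$ in the Euclidean plane. In general metrics, with $|\mathcal Y|=n^2$, even a randomized algorithm that makes at most $n^d$ queries and has expected utility at least $\alpha\,\mathrm{OPT}$ for all $f,h$ needs budget $\Omega(\alpha K\sqrt n/d)$.*

By Corollary 1, the budget must grow by a factor $\tilde\Theta(\sqrt n)$ in the worst metric and by $\tilde\Theta(n^{1/3})$ in the worst planar instance. So an assumption such as cost-sensitive submodularity cannot simply be dropped from [1]. The obstacle comes from the unknown states: the hard instance for general metrics is a star, on which the problem with a single state is trivial.

## 6 Related Work

Guillory and Bilmes [2] introduced a worst-case interactive version of submodular cover. Cuong, Lee and Ye [3] studied worst-case maximization with unit costs, and Cuong and Xu [1] extended it to modular and cost-sensitive budgets. Tang [4] treated $p$-systems. Yuan and Tang [5] obtained factor $(1-1/e)/2$ for modular budgets and a broader class of utilities. Like [1, Theorem 2], their result compares the worst-case values of two policies. Theorem 1 shows that this comparison cannot be made efficiently when all realizations are possible. Lemma A.1 below is the standard adversary argument from this line of work.

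General constraints behave differently in neighboring models. Without states, submodular routing has a logarithmic approximation in quasi-polynomial time [6]. With independent random states, adaptivity gains at most a factor of two under any prefix-closed constraint [7]. Navidi, Kambadur and Nagarajan [8] study routing costs with an explicit list of scenarios. Feldman and Kuhnle [9] study extra budget for non-adaptive maximization.

The rounding cost is a relative of the correlation gap [10] and of contention resolution [11], which give *sufficient* conditions for submodular maximization. Theorem 4 shows that a condition of this kind is also *necessary* in the worst-case adaptive model. Dughmi's equivalence between the matroid secretary problem and contention resolution [12] is similar in spirit.

We borrow several tools. Capacity doubling adapts the congestion balancing of Bernstein, Probst Gutenberg and Saranurak [13]. The construction of $z$ is a form of continuous greedy [14], and Sweep uses a pessimistic estimator [15]. Hiding a set of low rank from value queries goes back to [16, 17].

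## 7 Conclusion

The cost of independent rounding determines, up to logarithmic factors, the budget that efficient worst-case adaptive maximization needs under any monotone subadditive cost. For modular costs, an extra fraction $\varepsilon$ of budget buys a factor asymptotic to $\sqrt\varepsilon$. Our general lower bound is for deterministic algorithms and uses $n^2$ states. We leave open the corresponding characterizations for bounded-error algorithms and for a fixed number of states, and whether the logarithm in Theorem 3 is needed.

## References

[1] N. V. Cuong and H. Xu. Adaptive maximization of pointwise submodular functions with budget constraint. NIPS, 2016. arXiv:1603.09029.

[2] A. Guillory and J. Bilmes. Interactive submodular set cover. ICML, 2010.

[3] N. V. Cuong, W. S. Lee and N. Ye. Near-optimal adaptive pool-based active learning with general loss. UAI, 2014.

[4] S. Tang. Robust adaptive submodular maximization. arXiv:2107.11333.

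[5] J. Yuan and S. Tang. Worst-case adaptive submodular cover. arXiv:2210.13694.

[6] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.

[7] D. Bradac, S. Singla and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

[8] F. Navidi, P. Kambadur and V. Nagarajan. Adaptive submodular ranking and routing. arXiv:1606.01530.

[9] M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248.

[10] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. Operations Research, 2012.

[11] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.

[12] S. Dughmi. Matroid secretary is equivalent to contention resolution. ITCS, 2022.

[13] A. Bernstein, M. Probst Gutenberg and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. FOCS, 2020.

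[14] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

[15] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci., 1988.

[16] M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.

[17] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[18] M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. STOC, 1993.

# Supplementary Material

## A Two Lemmas and a Family of Utilities

**Lemma A.1.** *For every $\mathcal D$ there is a feasible set $O$ with $\mathrm{OPT}\le f(\mathcal D)+\sum_{x\in O}\delta(x\mid\mathcal D)$.*

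*Proof.* Extend $\mathcal D$ to a realization $h$ by giving each remaining item a state that attains $\delta(x\mid\mathcal D)$. Let $O$ be the set that an optimal policy selects under $h$. Then $\mathrm{OPT}\le f(O,h)\le f(X_{\mathcal D}\cup O,h)$, and submodularity gives the bound. □

**Lemma A.2.** *Let $|\mathcal Y|=n^2$. A uniformly random $s:\mathcal X\to\mathcal Y$ agrees with a given partial realization on more than $d$ items with probability at most $n^{-(d+1)}$. Hence, given at most $n^d$ partial realizations, some $s$ agrees with each of them on at most $d$ items.*

*Proof.* The probability is at most $\binom n{d+1}n^{-2(d+1)}$. The second claim follows by a union bound. □

Let $A\subseteq\mathcal X$, let $Z_1,\dots,Z_j$ be disjoint subsets of $A$ called *blocks*, and let $s_1,\dots,s_j:\mathcal X\to\mathcal Y$ be their *keys*. Write $N_i(\mathcal D)$ for the number of items of $Z_i$ on which $\mathcal D$ agrees with $s_i$. These data define the *block utility*
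$$f(\mathcal D)=|X_{\mathcal D}\cap A|-\sum_{i=1}^j\max\{N_i(\mathcal D)-d,\,0\}.\tag{A.1}$$
For each fixed realization this is the rank function of a partition matroid, so it is a valid utility.

Fix a default state $y_0$. The *associated realization* equals $s_i$ on $Z_i$ and $y_0$ elsewhere. Under it, each block contributes at most $d$ to the utility.

## B Proof of Theorem 1

By increasing $\varepsilon$ slightly, we may assume that it is rational. Choose a rational $\theta>\sqrt\varepsilon$ with $\theta+\varepsilon<\alpha$. Since $\varepsilon<\alpha\theta$, we can also choose $\gamma>0$ with $\varepsilon+2\gamma<\alpha\theta$.

Our instances have an integer budget $K$, small items of cost 1, and one large item of cost $K$. A small item adds at most 1 to the utility. The large item always adds exactly $\theta K$, so $\mathrm{OPT}\ge\theta K$.

Run the supposed algorithm with all states equal to $y_0$. Say that it *commits* if it selects $q=\lfloor\varepsilon K\rfloor+1$ small items. If it commits, the budget prevents it from selecting the large item, either before or afterwards. If it does not commit, its utility is at most $(\theta+\varepsilon)K<\alpha K$. So it must commit whenever $\mathrm{OPT}\ge K$.

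### B.1 Proof of Part (a)

Take $K$ small items and $|\mathcal Y|=n^2$. The query bound is then at most $n^d$ for a constant $d\ge1$, and we choose $K\ge d/\gamma$. First let each small item add exactly 1. Then $\mathrm{OPT}\ge K$, so the algorithm commits.

Apply Lemma A.2 to the queries made up to the moment of commitment, obtaining a key $s$. Make the small items not yet selected into a block with key $s$, as in (A.1). This changes no earlier answer. Under the associated realization the algorithm therefore commits again, and its final utility is at most
$$q+d\le(\varepsilon+2\gamma)K<\alpha\theta K\le\alpha\,\mathrm{OPT}.$$
This is a contradiction. □

### B.2 Proof of Part (b)

We use the following result [18]. For every constant $\Gamma>1$, given a set system and an integer $t\ge1$, it is NP-hard to distinguish whether some cover has at most $t$ sets or every cover has at least $\Gamma t$ sets. Choose an integer $\Gamma\ge1/\gamma$ for which $\theta\Gamma$ is an integer, and let $K=\Gamma t$.

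The small items are the elements of the system, and the states are its sets. Each set also serves as a point to be covered. Item $x$ in state $y$ covers the point $y$ if $x\in y$. Otherwise it covers the point of some fixed set containing $x$. The large item covers $\theta K$ further points.

Suppose that every cover has at least $K$ sets. A policy can then select, $K$ times in a row, an element outside all the sets obtained so far. Each selection gains 1. So $\mathrm{OPT}\ge K$, and the algorithm commits.

Suppose instead that some cover has at most $t$ sets. If the algorithm commits, give each element not yet selected a state from this cover that contains it. The final utility is at most $q+t\le(\varepsilon+2\gamma)K<\alpha\,\mathrm{OPT}$, which is impossible. So the algorithm does not commit.

One simulation of the algorithm thus distinguishes the two cases. □

## C Proofs of Theorem 2 and Proposition 1

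Let $\rho(\mathcal D)$ be the ratio of the greedy item. By the cost-sensitive condition, $\rho$ does not increase as $\mathcal D$ grows.

Take $h$ and $O$ as in the proof of Lemma A.1, and add the items of $O$ to $X_{\mathcal D}$ one at a time. Each gains at most $\rho(\mathcal D)$ times its cost increment. The increments sum to $c(X_{\mathcal D}\cup O)-c(X_{\mathcal D})\le K$. Hence
$$\mathrm{OPT}\le f(\mathcal D)+K\rho(\mathcal D).\tag{C.1}$$

### C.1 Proof of Theorem 2

The budget is respected because any single item adds at most $K$ to the cost. If all items are selected, the utility is at least $\mathrm{OPT}$, so assume otherwise.

Suppose that $\mathcal D$ was reached by greedy selections and that $x$ is its greedy item. All earlier ratios were at least $\rho(\mathcal D)$, so
$$f(\mathcal D)+\delta(x\mid\mathcal D)\ge\rho(\mathcal D)\,c(X_{\mathcal D}\cup\{x\}).\tag{C.2}$$
Let $V$ be the left side of (C.2) at Step 3. There $c(X_{\mathcal D}\cup\{x\})>\varepsilon K$, so (C.1) gives $\mathrm{OPT}\le(1+1/\varepsilon)V$.

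If $V<\sqrt\varepsilon\,v$, the policy obtains at least $v$, and
$$\mathrm{OPT}\le\frac{1+\varepsilon}{\sqrt\varepsilon}\,v\le\frac{1+2\sqrt\varepsilon}{\sqrt\varepsilon}\,v.$$

Otherwise Step 4 selects $x$, so it ends at some $\mathcal D'$ with $f(\mathcal D')\ge\sqrt\varepsilon\,v$. Let $x'$ be the greedy item at $\mathcal D'$. The cost-sensitive condition and $\Delta c(x'\mid X_{\mathcal D'})\le c(\{x'\})$ give $\delta(x'\mid\mathcal D')\le v$. Since $x'$ is unaffordable, (C.2) gives $K\rho(\mathcal D')\le f(\mathcal D')+v$. By (C.1),
$$\mathrm{OPT}\le2f(\mathcal D')+v\le(2+1/\sqrt\varepsilon)f(\mathcal D').\qquad\square$$

### C.2 Proof of Proposition 1

Call an item *cheap* if it costs at most $K$. The set $O$ consists of cheap items, so (C.1) holds with $\rho$ maximized over cheap items only. If $\pi_1$ selects all cheap items, it obtains at least $\mathrm{OPT}$.

Otherwise, consider the first time that it discards a cheap item. By subadditivity it has then spent more than $K$. Every earlier selection had ratio at least $\rho(\mathcal D)\ge(\mathrm{OPT}-f(\mathcal D))/K$. A selection with cost increment $\Delta$ therefore multiplied $\max\{\mathrm{OPT}-f(\mathcal D),0\}$ by at most $e^{-\Delta/K}$. The increments sum to more than $K$, so the remaining gap is at most $\mathrm{OPT}/e$. □

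## D Proof of Theorem 3

If the policy stops because $w=0$, its utility is at least $\mathrm{OPT}$ by Lemma A.1. In every other round, $z$ is an average of $n$ indicator vectors of feasible sets, so $z\in P$. Since single items are feasible, $z\ne0$ and $C(z)>0$. Also $z\le u$, because all their entries are multiples of $1/n$.

### D.1 One Sweep

**Lemma D.1.** *If Sweep$(z)$ takes $\mathcal D$ to $\mathcal D'$, then the set it selects costs at most $3\sigma$, and*
$$f(\mathcal D')-f(\mathcal D)\ge\tfrac12\sum_xz_x\,\delta(x\mid\mathcal D').$$

*Proof.* We show that $\Phi=C(p)/C(z)+M$ never increases. When $x$ is processed, we have $p_x=z_x$ and $0\le a_x\le1$. Average the two choices, with weight $z_x$ on $b_x=1$. The average of $C(p)$ is its old value, because $C$ is multilinear. The average multiplier of $M$ is
$$e^{a_xz_x/2}\bigl(1-z_x(1-e^{-a_x})\bigr)\le\exp\bigl(z_x(a_x/2-1+e^{-a_x})\bigr)\le1,$$
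since $1-e^{-a}\ge a/2$ on $[0,1]$. So the better choice does not increase $\Phi$. The state observed afterwards does not change $\Phi$.

Initially $\Phi=2$. At the end, $p$ is the indicator vector of $S=\{x:b_x=1\}$, so $c(S)\le2C(z)\le2\sigma$. The item selected first costs at most $\sigma$. This proves the cost bound.

At the end we also have $M\le2<e$, so $\sum_xa_x(z_x/2-b_x)\le1$. The gain is therefore at least
$$g+g\sum_xa_xb_x\ \ge\ \tfrac12\sum_xz_x\,ga_x\ \ge\ \tfrac12\sum_xz_x\,\delta(x\mid\mathcal D').\qquad\square$$

### D.2 One Epoch

**Lemma D.2.** *If an epoch gains utility $G$ and ends at $\mathcal D'$, then every feasible set $O$ satisfies $\sum_{x\in O}\delta(x\mid\mathcal D')\le6\lambda G$.*

*Proof.* Let $w^t$ and $u^t$ be the worst-case gains and the capacities after round $t$, for $0\le t\le2\ell$. Let $z^t$ be the vector built in round $t$, let $G_t$ be the gain in that round, and let $F_t=\{x:z^t_x=u^{t-1}_x\}$ be the set of filled items.

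We first bound the weighted capacity $W_t=w^t\cdot u^t$. The first sweep selects an item of maximum gain, so $W_0\le\max_xw^0_x\le G$. Since $w^t\le w^{t-1}$, Lemma D.1 gives
$$W_t=w^t\cdot u^{t-1}+\sum_{x\in F_t}w^t_xz^t_x\le W_{t-1}+2G_t.$$
Thus $W_t\le3G$ for all $t$.

Next, the set $O\setminus F_t$ was a candidate in all $n$ steps that built $z^t$. Hence
$$w^{2\ell}(O\setminus F_t)\le w^{t-1}(O\setminus F_t)\le\lambda\,w^{t-1}\cdot z^t\le\lambda W_{t-1}\le3\lambda G.\tag{D.1}$$

Finally, an item can be filled only while its capacity is at most 1. So each item lies in at most $\ell$ of the $2\ell$ sets $F_t$. Summing (D.1) over $t$ gives $\ell\,w^{2\ell}(O)\le6\ell\lambda G$. □

Now we prove the theorem. If an epoch takes $\mathcal D$ to $\mathcal D'$, Lemmas A.1 and D.2 give $\mathrm{OPT}-f(\mathcal D')\le6\lambda(f(\mathcal D')-f(\mathcal D))$. Equivalently,
$$\mathrm{OPT}-f(\mathcal D')\le\frac{6\lambda}{6\lambda+1}\bigl(\mathrm{OPT}-f(\mathcal D)\bigr).$$
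Both factors follow, since $6\lambda/(6\lambda+1)\le e^{-1/(7\lambda)}$. By Lemma D.1 and subadditivity, an epoch adds cost at most $6\ell\sigma$.

The policy queries only one-item extensions of its current observation. At most $n$ of its observations have such extensions, and each has at most $n|\mathcal Y|$ of them. □

### D.3 Implementation by Sampling

Every positive entry of $z$ is at least $1/n$. So each item in the support of $z$ costs at most $nC(z)$, and each subset of the support costs at most $n^2C(z)$. By Hoeffding's inequality, polynomially many samples estimate any needed value of $C$ within $C(z)/(10n)$. The failure probability can be made $2^{-Q}$ for any polynomial $Q$ in $n$ and $|\mathcal Y|$, which permits a union bound over all realizations.

Use one fixed estimate of $C(z)$ as the denominator of $\Phi$. Then $\Phi$ starts below $2.06$, and each choice raises it by at most $0.22/n$. It stays below $2.3<e$. Lemma D.1 therefore holds with $4\sigma$ in place of $3\sigma$.

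## E Proof of Theorem 4

Fix $z\in P$ and let $\Lambda=(d+1)/\alpha\ge2$. We use the algorithm to cover the random set $R=R(z)$ by sets of cost at most $B$, with at most $6\Lambda\log n$ sets in expectation. Subadditivity then gives $C(z)\le6\Lambda B\log n$, which is the theorem.

Single items may be used in this cover. Indeed, on the utility (A.1) with $A=\{x\}$ and no blocks, the algorithm must select $x$. So $c(\{x\})\le B$.

We reveal $R$ gradually. To *inspect* an item is to learn whether it lies in $R$, and an inspected item that does is a *hit*. The idea is to simulate the algorithm and rewind it whenever it chooses a new item outside $R$. Before rewinding, we put that item into a block that earlier queries cannot detect.

### E.1 One Pass

A *pass* starts with the set $A$ of uninspected items. Let $U\subseteq A$ denote the items that are still uninspected as the pass proceeds. A *transcript* is an initial segment of a run, including queries, answers, selections and observed states. Let $\tau_0$ be the empty transcript. Stage $j=1,2,\dots$ proceeds as follows.

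1. By Lemma A.2, choose a key $s_j$ that agrees with each query in $\tau_{j-1}$ on at most $d$ items. Take the first such key in a fixed order, and set $Z_j=\emptyset$.
2. Run the algorithm from the beginning on the block utility given by $A$ and $(Z_i,s_i)_{i\le j}$, under the associated realization. If it selects no item of $U$, end the pass and output the set $S$ that it selects.
3. Otherwise, let $x$ be the first item of $U$ that it selects. Inspect $x$ and remove it from $U$.
   - If $x\notin R$, add $x$ to $Z_j$ and return to Step 2.
   - If $x\in R$, let $\tau_j$ be this run up to and including the observation of the state of $x$. Begin stage $j+1$.

The pass ends because Step 3 shrinks $U$. Lemma A.2 applies because each $\tau_j$ is part of a single run, and so contains at most $n^d$ queries.

**Lemma E.1.** *Suppose that a pass has $r$ hits and ends with uninspected set $U$. Then its output $S$ contains all its hits, $c(S)\le B$, and $r+1\ge z(U)/\Lambda$.*

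*Proof.* We claim that every run in stage $j$ begins with $\tau_{j-1}$. This is trivial for $j=1$. For $j>1$, the transcript $\tau_{j-1}$ came from the utility with blocks $Z_1,\dots,Z_{j-1}$ in their final form. Adding $Z_j$ changes none of its query answers, because $N_j\le d$ on those queries, whatever $Z_j$ is. It changes none of its observed states either, because $\tau_{j-1}$ selects no item that was in $U$ at the start of stage $j$. The algorithm is deterministic, so the claim follows.

Since $\tau_{j-1}$ selects no item of $U$, the transcript $\tau_j$ extends it. The last run begins with $\tau_r$, and so selects all $r$ hits. Its cost is at most $B$ by the algorithm's guarantee.

The last run selects nothing from $U$. Each item of $A$ that it selects is therefore a hit or lies in one of the $r+1$ blocks. So its utility is at most $r+d(r+1)\le(d+1)(r+1)$.

On the other hand, since $z\in P$, some feasible set $O$ has $|O\cap U|\ge z(U)$. The set $U$ meets no block, so selecting $O$ earns at least $z(U)$ under every realization. Thus the last utility has $\mathrm{OPT}\ge z(U)$, and $(d+1)(r+1)\ge\alpha z(U)$. □

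### E.2 Counting the Passes

Start with $A_0=\mathcal X$. Run pass $i$ on $A_{i-1}$, let $A_i$ be the set that it leaves uninspected, and put $m_i=z(A_i)$. Stop at the first $N\ge1$ with $m_N<2\Lambda$. By Lemma E.1, each pass $i<N$ has at least
$$m_i/\Lambda-1\ \ge\ m_i/(2\Lambda)\ \ge\ 1\tag{E.1}$$
hits. In particular, the process terminates.

The whole process is determined by the outcomes of its inspections. Conditional on the past, each uninspected item $x$ therefore still lies in $R$ with probability $z_x$.

Consider an inspection of $x$, and let $m$ be the value of $z(U)$ just before it. If $m\ge2$ and $x$ is a hit, record a *charge* of $1/m$. When $m\ge2$, the conditional expected charge is
$$\frac{z_x}{m}\le\ln\frac{m}{m-z_x}.$$
Along any execution these logarithms telescope, from a mass of at most $n$ to a mass of at least 1. The expected total charge is thus at most $\ln n$.

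At most $\log n$ passes $i<N$ have $m_i<m_{i-1}/2$. In every other pass $i<N$, all inspections have $2\le m\le m_{i-1}$. By (E.1), such a pass records a charge of at least $m_i/(2\Lambda m_{i-1})\ge1/(4\Lambda)$. Hence
$$\mathbb EN\le1+\log n+4\Lambda\ln n.$$

The outputs of the passes cover $R\setminus A_N$. We cover the rest by single items, of which there are $\mathbb E|R\cap A_N|=\mathbb E\,m_N<2\Lambda$ in expectation. Since $\Lambda\ge2$ and $n\ge2$,
$$C(z)\le B\,(1+\log n+4\Lambda\ln n+2\Lambda)\le6\Lambda B\log n.\qquad\square$$

The proof uses only block utilities with their associated realizations, and there are at most $(n^3+2)^n\le n^{4n}$ such pairs. So Theorem 4 also holds for randomized algorithms that fail with probability below $n^{-4n}$ on each pair, since one choice of random bits then works for all pairs. This class includes the implementation in Section D.3.

## F Proofs for the Applications

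### F.1 Several Budgets

For $z\in P$ we have $\mathbb E\,c_i(R(z))\le K$, and each item has $c_i$-cost at most $K$. Independence and the inequality $e^a\le1+(e-1)a$ on $[0,1]$ give $\mathbb E\exp(c_i(R(z))/K)\le e^{e-1}$. By Jensen's inequality, $C(z)/K\le\ln(re^{e-1})\le2+\ln r$.

### F.2 Proof of Theorem 5

**Upper bounds:** Write $z\in P$ as the mean of a distribution over feasible sets. Draw $t$ sets from it, independently of each other and of $R(z)$. The expected number of items of $R(z)$ that they miss is $\sum_xz_x(1-z_x)^t\le n/t$. Hence $\sigma\le(t+n/t)K$, which is $O(K\sqrt n)$ for $t=\lceil\sqrt n\rceil$.

In the plane, all items lie in a square of side $2K$ around the base station. Any $j$ of them can be connected to it with length $O(K\sqrt j)$, by attaching each to a comb of $\lceil\sqrt j\rceil$ evenly spaced lines. Jensen's inequality gives $\sigma\le(t+O(\sqrt{n/t}))K$. Take $t=\lceil n^{1/3}\rceil$.

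**Lower bounds:** We take $n$ to be a square or a cube. Other values follow by duplicating items and giving the duplicates probability and utility zero.

For $n=k^2$, take a star centered at the base station, with $k$ edges of length $K$ and a cluster of $k$ items at each leaf. A set costs $K$ times the number of clusters it meets. The vector $z\equiv1/k$ lies in $P$, and $R(z)$ meets each cluster with probability at least $1-1/e$. Thus $\sigma\ge(1-1/e)kK$.

For $n=t^3$, put the base station at the origin of the plane and the items at $(i/t^2,j/t)$ for $1\le i\le t^2$ and $1\le j\le t$. Let $K=2$. Each of the $t$ rows is feasible, so $z\equiv1/t$ lies in $P$. Divide each row into $t$ groups of $t$ consecutive items and keep the odd-numbered groups. This gives at least $t^2/2$ groups at mutual distance at least $1/t$, each met by $R(z)$ with probability at least $1-1/e$. A tree through $q$ points at mutual distance at least $1/t$ has length at least $(q-1)/(2t)$, because doubling it gives a tour. Hence $\sigma=\Omega(tK)$.

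**Randomized algorithms:** On the star, suppose that the budget is $\beta K$, where necessarily $\beta\ge1$. Choose a uniformly random realization $s$ and, independently, a uniformly random cluster $J$. Use (A.1) with $A=\mathcal X$, making every cluster except $J$ a block with key $s$. Then $\mathrm{OPT}\ge k$.

Call a cluster *touched* once an item in it is selected. Consider an auxiliary run under $s$ in which each query is answered as if the blocks were exactly the clusters touched so far. Stop this run before it exceeds the query bound or the budget. It does not depend on $J$, so it touches $J$ with probability at most $\beta/k$.

Given the history of the auxiliary run, $s$ is uniform on the untouched clusters. By Lemma A.2, the probability that some query agrees with $s$ on more than $d$ items of the clusters untouched at that time is at most $1/n$.

If neither event occurs, the real and auxiliary runs coincide, and the utility is at most $\beta d$. In all cases it is at most $\beta d+k$. Therefore
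$$\alpha k\le\beta d+k(\beta/k+1/n)\le\beta(d+2),$$
so $\beta\ge\alpha\sqrt n/(d+2)$. □
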